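\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{The Price of Nesting Stubborn Sets: Sharp Exponents for First Hitting Times on Trees and Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set of stubborn nodes in a consensus network can be scored by the sum $F$ of the expected times that random walkers need to reach it. Hunt proposed to find sets with small $F$ by extending small near optimal starter sets. We study how much is lost by building good sets out of smaller good sets, for the uniform walk on a connected simple graph with $N$ nodes. We construct trees on which every ordering of the nodes has an initial segment that is worse, by a factor of order $N^{2/5}$, than the optimal set of the same size. The corresponding factors are $N^{1/4}$ for graphs of bounded degree and $N^{1/3}$ for regular graphs. On these graphs the starter set method loses the same factor for every fixed rank threshold in $(0,1)$, even if the extension is chosen optimally. For orderings, all three exponents are sharp: we prove matching upper bounds up to logarithmic factors. The main step shows that in these classes an extra fraction $\varepsilon$ of stubborn nodes reduces the loss to $1/\varepsilon$, again up to logarithms. The upper bounds are existence results that start from optimal sets. For unrestricted graphs we obtain a lower bound of order $N^{13/25}$ and leave the exact exponent open.
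\end{abstract}

\section{Introduction}
In the DeGroot model each agent of a network repeatedly replaces its value by the average over its neighbors. If the agents in a set $A$ are stubborn and share one value, all the others converge to it, at a speed governed by the time a random walk needs to hit $A$. This leads to the problem of choosing $K$ nodes to minimize $F(A)$, the sum of the expected hitting times \cite{Borkar,Clark,Hunt}. The function $F$ is supermodular, and the standard guarantees for this problem and its variants rest on that fact \cite{Borkar,Hunt,MMG,Xia}. They say that the greedy algorithm achieves a constant fraction of the best possible \emph{decrease} of $F$ from a large reference value. They do not bound the ratio of $F$ to its minimum.

Hunt \cite{Hunt} proposed to improve on the greedy algorithm by using the structure of optimal sets. The working hypothesis is that an optimal set contains smaller sets that are nearly optimal. The method therefore collects small sets of high rank, extends each one greedily and keeps the best result. Optimal sets need not be exactly nested, as a graph with nine nodes shows \cite{Hunt14}. We know of no earlier estimate of how far from nested they can be.

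The same question is well understood for the $k$-median problem, where distances replace hitting times. Mettu and Plaxton \cite{MP} showed that one ordering of the facilities is within a constant factor of optimal for every budget. Chrobak, Kenyon, Noga and Young \cite{CKNY} and Lin, Nagarajan, Rajaraman and Williamson \cite{LNRW} improved the constant. The factor is also constant for monotone submodular maximization (see \cite{Bien} for recent bounds), a setting that includes Hunt's normalized rank. One might therefore expect a constant for $F$.

Section \ref{S:lower} shows that the loss for $F$ is instead a power of $N$, even on trees of maximum degree three. It is of order at least $N^{2/5}$ on certain trees with large hubs, which is the kind of topology that \cite{Hunt} identifies as having small starter sets of high rank. The obstruction does not depend on computational limits or on the use of a greedy rule. Our examples are based on the star that gives a lower bound approaching $2$ for medians \cite{MP,CKNY}. For hitting times, moving the target from the center of a star to the end of one of its $K$ arms costs a factor of order $K$ rather than $2$.

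Section \ref{S:upper} proves matching upper bounds for graphs of bounded degree, for regular graphs, and for a class that contains trees and planar graphs. From \cite{CKNY,LNRW} we take the idea of listing optimal sets whose costs halve and mapping each into the next. Their analysis uses the triangle inequality, and our examples show that its conclusion fails for $F$. We instead let the targets themselves perform random walks from one optimal set to the next, and stop the few whose motion would be too costly. A version of Foster's theorem bounds the number stopped. The surplus targets are then removed by a geometric argument.

\section{Notation}
Throughout, $\mathcal G=(V,\Ed)$ is a connected simple undirected graph with $N\ge4$ nodes. Its degree vector is $d$, its minimum degree is $d_{\min}$, and its Laplacian (degree matrix minus adjacency matrix) is $\LL$. The walk $X_t$ moves to a uniformly chosen neighbor, and $T_A=\min\{t\ge0:X_t\in A\}$. Target sets are nonempty. The set of edges leaving $U$ is $\partial U$. The symbol $\tO$ hides a fixed power of $\log N$.

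Let $G_A$ be the inverse of the submatrix of $\LL$ indexed by $V\setminus A$, extended by zeros. It is positive semidefinite and has nonnegative entries. Put $|\mu|_A=(\mu^TG_A\mu)^{1/2}$. We use the following standard facts about electrical networks \cite{LP}. The effective resistance is $R(x,A)=G_A(x,x)$, and it is at most the graph distance. Hitting times satisfy $\E_x[T_A]=(G_Ad)(x)$ and $\E_x[T_y]\le2|\Ed|R(x,y)$. By Thomson's principle, $|\one|_A^2$ is the least energy of a flow that sends one unit from every node to $A$. For $z\notin A$, block inversion gives
\begin{equation}\label{E:rankone}
G_A=G_{A\cup\{z\}}+R(z,A)\,qq^T,\qquad q(x)=\PP_x(T_z<T_A)=\frac{G_A(x,z)}{R(z,A)}.
\end{equation}
If $\psi$ vanishes on $A$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{E:CS}
\mu^T\psi\le|\mu|_A\,(\psi^T\LL\psi)^{1/2}.
\end{equation}

\section{Problem Setting}
The objective function and its optimal values are
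\[
F(A)=\sum_{x\in V}\E_x[T_A]=\one^TG_Ad,\qquad F_K^*=\min_{1\le|A|\le K}F(A).
\]
Thus $N-K\le F_K^*\le N^4$. By (\ref{E:rankone}),
\begin{equation}\label{E:gain}
F(A)-F(A\cup\{z\})=R(z,A)\,(\one^Tq)\,(d^Tq).
\end{equation}
Each factor is nonnegative and does not increase when $A$ grows, so $F$ is non-increasing and supermodular. If $U$ is nonempty and disjoint from $A$, taking $\psi$ to be the indicator of $U$ in (\ref{E:CS}) gives the bottleneck bound
\begin{equation}\label{E:bottle}
F(A)\ge d_{\min}|\one|_A^2\ge d_{\min}\frac{|U|^2}{|\partial U|}.
\end{equation}

Given an ordering of $V$, let $A_K$ consist of its first $K$ nodes. The \emph{price of nesting} is
\[
\Lambda(\mathcal G)=\min_{\text{orderings}}\ \max_{1\le K<N}\frac{F(A_K)}{F_K^*}.
\]

We also recall the method of \cite{Hunt}. Fix a vertex cover of size $C$. Let $F_{\min}=N-C$ be its value, and let $F_{\max}$ be the largest value of a singleton. The rank of a set is
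\[
r(A)=\frac{F_{\max}-F(A)}{F_{\max}-F_{\min}},
\]
and $L_{\nu,C}$ is the class of sets of size at most $C$ and rank at least $\nu$. The starter sets are chosen among the smallest members of $L_{\nu,C}$. Each is extended greedily to the required size $K<C$.

\section{Near Optimal Sets with No Good Extension}\label{S:lower}
\begin{theorem}\label{T:lower}
Let $\alpha=1/4$ for trees of maximum degree three, $\alpha=1/3$ for regular graphs, $\alpha=2/5$ for trees, and $\alpha=13/25$ for all graphs. In each class there are a constant $c>0$ and arbitrarily large graphs with the following properties. Each graph comes with a budget $K$, which tends to infinity with $N$ and is smaller than the size of every vertex cover.
\begin{enumerate}
\item[(i)] If $v\in A$ and $|A|\le K$, then $F(\{v\})\ge cN^\alpha F_1^*$ or $F(A)\ge cN^\alpha F_K^*$. In particular $\Lambda(\mathcal G)\ge cN^\alpha$.
\item[(ii)] Fix $\nu\in(0,1)$. For large $N$ the smallest members of $L_{\nu,C}$ are singletons. Every set $A$ of size at most $K$ that contains one of them has $F(A)\ge c_\nu N^\alpha F_K^*$, where $c_\nu>0$ does not depend on $N$.
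\item[(iii)] A greedy extension to size $K$ of any set of at most $cK$ nodes has value at least $cN^\alpha F_K^*$.
\end{enumerate}
\end{theorem}

Part (ii) shows that a better extension rule cannot remove the loss. Part (iii) shows that trying all starter sets of a fixed size cannot remove it either.

Each example has a center $o$ and disjoint sets $W_1,\dots,W_K$ not containing $o$. The nodes of these sets are called \emph{outer}. The sets may depend on a fixed $\eta\in(0,1/2]$, but the graph does not. We will verify, for some $c_1=c_1(\eta)>0$, that
\begin{enumerate}
\item[(a)] if $A$ misses some $W_i$, then $F(A)\ge c_1N^\alpha F_K^*$;
\item[(b)] if $A$ consists of $m\le K/4$ outer nodes, then $F(A)\ge c_1N^\alpha F(\{o\})/m$;
\item[(c)] every outer node $v$ has $F(\{v\})\ge(1-\eta-o(1))F_{\max}$.
\end{enumerate}
In every example $K=O(N^\alpha)$. Each also has a matching with more than $K$ edges, so every vertex cover has more than $K$ nodes.

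\medskip\noindent\textbf{Proof of Theorem \ref{T:lower}, given (a)--(c):}
A set of at most $K$ nodes that contains a non-outer node must miss some $W_i$, so (a) applies to it. Taking $\eta=1/2$, this proves (i) when $v$ is not outer. When $v$ is outer, use (b) with $m=1$.

For (ii) take $\eta=\nu/2$. By (b), $F_{\min}\le F(\{o\})=o(F_{\max})$, so the rank of $\{o\}$ tends to $1$. By (c), outer nodes have rank at most $\eta+o(1)<\nu$. Hence the starter sets are non-outer singletons, and (a) applies to all their extensions.

For (iii) take $\eta=1/2$. After one greedy step the set has at most $cK+1$ nodes and value at most $F(\{o\})$. If $c$ is small enough and $N$ is large, (b) shows that it contains a non-outer node. So (a) applies to the final set. $\Box$

\subsection{Examples with long arms}
Let $t$ be a large power of two. Start with a hub, which is the single node $o$ except in the first row of Table \ref{Tab}. In that row the hub is a complete binary tree with root $o$ and $K$ leaves. Let $h$ be the depth of the hub, so $h=0$ or $h=\log_2t$. Attach $K$ paths of length $\ell$ to $o$, or one path to each leaf of the binary tree. The far end $b_i$ of path $i$ is the root of a graph $H_i$. Stars are rooted at their centers. Path $i$ and $H_i$ together form arm $i$.

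Let $n_i=|H_i|$ and $v_i=\sum_{x\in H_i}d(x)$. In each row all the products $n_iv_i$ have the same order of magnitude $p$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|l|c|c|c|}\hline
class&$K$&$\ell$&$H_i$&$N$&$|\Ed|$&$p$\\ \hline
degree $\le3$&$t$&$t^2$&complete binary tree, $t^3-1$ nodes&$t^4$&$t^4$&$t^6$\\ \hline
trees&$t^2$&$t$&star, $t^3$ nodes&$t^5$&$t^5$&$t^6$\\ \hline
all graphs&$2t^7$&$t^8$&half are stars, $t^{18}$ nodes&$t^{25}$&$t^{31}$&$t^{36}$\\
&&&half are cliques, $t^{12}$ nodes&&&\\ \hline
\end{tabular}
\caption{The last three columns are given up to constant factors.}\label{Tab}
\end{table}

The parameters are chosen so that
\begin{equation}\label{E:balance}
\frac{p}{K\ell^2}\asymp\frac{N|\Ed|}{Kp}\asymp N^\alpha .
\end{equation}
The common order is $t$, $t^2$ and $t^{13}$ in the three rows. Let $W_i$ consist of $H_i$ and the nodes of path $i$ within distance $\eta\ell$ of $b_i$.

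We first bound the optimal values. From a node of $H_i$, the expected time to reach $b_i$ is at most $1$ in a star and at most $2n_i$ in a binary tree or a clique. The sum over $H_i$ is therefore $O(\ell^3)$ in every row. On the remaining $O(K\ell)$ nodes the walk moves away from $o$ with probability at least $1/2$. It thus reaches $\{b_1,\dots,b_K\}$ in expected time at most $(h+\ell)^2$. Next, $G_{\{o\}}(x,y)$ is $O(\ell)$ if $x$ and $y$ lie in the same arm, and is at most $h$ otherwise. Hence
\begin{equation}\label{E:opts}
F_K^*=O(K\ell^3),\qquad F(\{o\})=O(Kp\ell+N|\Ed|h)=O(Kp\ell).
\end{equation}

Suppose $A$ misses $W_i$. Apply (\ref{E:gain}) with $z=b_i$. We have $q=1$ on $H_i$ and $R(b_i,A)\ge\eta\ell$, so $F(A)\ge\eta\ell n_iv_i$. With (\ref{E:balance}) and (\ref{E:opts}) this gives (a).

Suppose $A$ consists of $m\le K/4$ outer nodes. Apply (\ref{E:gain}) with $z=o$. At most $m$ arms meet $A$, so $R(o,A)\ge(1-\eta)\ell/m$. The unit current from $o$ to $A$ is at most $1$ on every edge and vanishes in the arms that miss $A$. On those arms, therefore, $q\ge1-h/R(o,A)=1-o(1)$. Moreover $\sum n_i\sim N$ and $\sum v_i\sim2|\Ed|$, and no term is more than a fraction $2/K$ of its sum. Hence
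\begin{equation}\label{E:outer}
F(A)\ge(1-\eta-o(1))\Big(1-\frac{2m}K\Big)^2\,\frac{2N|\Ed|\ell}{m}.
\end{equation}
With (\ref{E:balance}) and (\ref{E:opts}) this gives (b).

Finally, $\E_x[T_v]\le\E_x[T_o]+\E_o[T_v]$, so in any graph
\begin{equation}\label{E:Fmax}
F_{\max}\le F(\{o\})+2N|\Ed|\max_vR(o,v).
\end{equation}
Here the right side is $(1+o(1))2N|\Ed|\ell$. Comparing with (\ref{E:outer}) for $m=1$ gives (c).

\subsection{A regular example}
Let $K=t$ and $\Delta=t^2$. Take disjoint cliques $H_0,W_1,\dots,W_K$, each with $\Delta+1$ nodes, and choose $o\in H_0$. Delete one edge $x_iy_i$ from each $W_i$. Delete $K$ disjoint edges $x_i'y_i'$ not containing $o$ from $H_0$. Then add the edges $x_ix_i'$ and $y_iy_i'$. The graph is $\Delta$-regular with $N\sim t^3$, and $F(A)=\Delta|\one|_A^2$.

One unit from every node of $W_i$ can be gathered at $x_i$ by a flow of energy $O(\Delta)$. The same holds for $H_0$ and $o$. To reach $\{x_1,\dots,x_K\}$, split the mass at $o$ equally among the paths $o,x_i',x_i$. To reach $\{o\}$, send the mass at each $x_i$ back along its path. Thomson's principle gives
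\[
F_K^*=\Delta\cdot O(K\Delta+\Delta^2/K)=O(t^5),\qquad F(\{o\})=\Delta\cdot O(K\Delta^2)=O(t^7).
\]

If $A$ misses $W_i$, then (\ref{E:bottle}) with $U=W_i$ gives $F(A)\ge t^6/2$, which proves (a). If $A$ consists of $m$ outer nodes, let $U$ be the complement of the cliques that meet $A$. Then
\[
F(A)\ge\Big(1-\frac mK\Big)^2\frac{\Delta N^2}{2m}.
\]
Since $\Delta N^2\sim t^8$, this proves (b).

Two nodes of the same modified clique have at least $\Delta-3$ common neighbors in it, so the resistance between them within that clique is $O(1/\Delta)$. Splitting a unit flow equally between the two edges into $W_i$ shows that $R(o,v)\le1/2+O(1/\Delta)$ for all $v$. By (\ref{E:Fmax}), $F_{\max}\le(1+o(1))\Delta N^2/2$, and (c) follows. This completes the proof of Theorem \ref{T:lower}.

\medskip\noindent\textbf{REMARK:} Theorem \ref{T:lower} is consistent with the $1-1/e$ guarantee of \cite{Hunt}. In our examples every set containing $o$ has rank $1-o(1)$. The rank does not distinguish between values that are all small compared with $F_{\max}$.

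\section{Upper Bounds on the Price of Nesting}\label{S:upper}
Let $a$ be such that the edges of $\mathcal G$ can be oriented with all out-degrees at most $a$, and put $\kappa=a/d_{\min}$. Then $|\Ed|\le aN$ and $\kappa\ge1/2$. We may take $a=1$ for trees, $a=5$ for planar graphs, and $\kappa=1$ for regular graphs of any degree.

We first allow the budget to be exceeded. With four times the budget, the doubling argument of \cite{CKNY} gives an ordering with no loss for any non-increasing set function. Our concern is a small excess.

\begin{theorem}\label{T:slack}
For every graph $\mathcal G$ and every $\varepsilon\in(0,1]$ there is an ordering such that, for all $1\le K\le N/2$,
\[
F(A_{\lfloor(1+\varepsilon)K\rfloor})=O\Big(\frac{\sqrt\kappa\,\log^5N}{\varepsilon}\Big)F_K^*.
\]
The implied constant is absolute.
\end{theorem}

\noindent\textbf{REMARK:} For $\varepsilon=1/(K+1)$ the budgets $1$ and $K$ are not enlarged. In all four examples of section \ref{S:lower} we then have $\sqrt\kappa/\varepsilon=O(N^\alpha)$; in the last row of Table \ref{Tab} take $a=t^{12}$. So all four attain the bound of Theorem \ref{T:slack} up to the logarithmic factor.

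\subsection{Moving mass onto a target set}
We replace $F$ by a quadratic form. Define
\[
w=(ad_{\min})^{1/4}\one+(ad_{\min})^{-1/4}d .
\]

\begin{lemma}\label{L:sym}
For all $A$ we have $2F(A)\le|w|_A^2$. If $|A|\le N/2$, then $|w|_A^2\le10\sqrt\kappa\,F(A)$.
\end{lemma}
\textbf{Proof:} Expanding,
\[
|w|_A^2=\sqrt{ad_{\min}}\,|\one|_A^2+2F(A)+|d|_A^2/\sqrt{ad_{\min}},
\]
which gives the first claim. For the second, note that $|\one|_A^2\le F(A)/d_{\min}$. With $H=G_Ad$,
\[
|d|_A^2=\sum_{xy\in\Ed}(H(x)+H(y))=\sum_{xy\in\Ed}(H(x)-H(y))^2 .
\]
For an edge oriented from $x$ to $y$, use
\[
H(x)+H(y)\le2H(x)+\tfrac12+\tfrac12(H(x)-H(y))^2.
\]
Summing gives $|d|_A^2\le4aF(A)+|\Ed|\le6aF(A)$, because $F(A)\ge N/2$. Thus $|w|_A^2\le(7\sqrt\kappa+2)F(A)\le10\sqrt\kappa F(A)$. $\Box$

\medskip
On vectors with sum zero, let $\langle\xi,\zeta\rangle=\xi^T\LL^+\zeta$, where $\LL^+$ is the pseudoinverse. Write $\|\cdot\|$ for the associated norm. If $e_x$ is the unit vector at $x$, then $\|e_x-e_y\|^2=R(x,y)$.

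Let $\Pi_A=I-\LL G_A$. The vector $\Pi_Ae_x$ is the distribution of $X_{T_A}$ for a walk started at $x$, so $\Pi_A$ preserves sums and nonnegativity. For any $\mu$, and any $\xi$ with sum zero,
\begin{equation}\label{E:proj}
\langle\xi,\mu-\Pi_A\mu\rangle=\xi^TG_A\mu,\qquad\|\mu-\Pi_A\mu\|=|\mu|_A .
\end{equation}
On vectors with sum zero, $\Pi_A$ is therefore the orthogonal projection onto those supported in $A$, and $|\xi|_A\le\|\xi\|$. In particular, if $\zeta$ is supported in $A$ and has the same sum as $w$, then
\begin{equation}\label{E:witness}
2F(A)\le|w|_A^2=|\zeta-w|_A^2\le\|\zeta-w\|^2 .
\end{equation}

To show that a set is good, it now suffices to place a copy of the mass $w$ on it with small error. The next lemma controls the error when any part of a mass distribution is swept onto $A$.

\begin{lemma}\label{L:sweep}
If $0\le\lambda\le\xi$ and $\xi$ has the same sum as $w$, then
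\[
\|\xi-\lambda+\Pi_A\lambda-w\|^2\le\|\xi-w\|^2+|w|_A^2 .
\]
\end{lemma}
\textbf{Proof:} By (\ref{E:proj}), the left side minus $\|\xi-w\|^2$ equals $-2(\xi-w)^TG_A\lambda+|\lambda|_A^2$. The entries of $G_A$ are nonnegative, so $\xi^TG_A\lambda\ge|\lambda|_A^2$. The difference is thus at most $2w^TG_A\lambda-|\lambda|_A^2\le|w|_A^2$. $\Box$

\medskip
A target cannot be spread over many nodes. We will send it to one random node instead, and this adds the variance
\[
\phi_A(x)=\E_x\big[\|e_{X_{T_A}}-\Pi_Ae_x\|^2\big].
\]
The following estimate will show that few targets have a large variance.

\begin{lemma}\label{L:spread}
There is an absolute constant $c_0$ such that, for all $A$ and all $\mu\ge0$,
\[
\sum_x\mu(x)\sqrt{\phi_A(x)}\le c_0\,|\mu|_A\sqrt{|A|\log N}.
\]
\end{lemma}
\textbf{Proof:} Fix $z\in A$. Put $Y(x)=\Pi_Ae_x-e_z$ and $\phi=\phi_A$. Then
\[
\phi(x)=\E_x\big[\|Y(X_{T_A})\|^2\big]-\|Y(x)\|^2 .
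\]
So $0\le\phi\le N$, and $\phi=0$ on $A$. Both $Y$ and the first term on the right are harmonic outside $A$. It follows that
\[
(\LL\phi)(x)=\sum_{y\sim x}\|Y(x)-Y(y)\|^2\qquad(x\notin A).
\]
For every $\xi$ with sum zero we have $\sum_{xy\in\Ed}\langle e_x-e_y,\xi\rangle^2=\|\xi\|^2$. Sum this identity over an orthonormal basis of the vectors with sum zero supported in $A$. The result is
\[
\sum_{xy\in\Ed}\|Y(x)-Y(y)\|^2=|A|-1,
\]
which is Foster's theorem when $A=V$. Hence $\LL\phi$ is nonnegative outside $A$, and its sum there is at most $2|A|$. For $b>0$, the truncation $\psi_b=\min(\phi,b)$ therefore satisfies
\[
\psi_b^T\LL\psi_b\le\psi_b^T\LL\phi\le2|A|b .
\]

Let $\mu_b$ be the restriction of $\mu$ to $\{b<\phi\le2b\}$. By (\ref{E:CS}),
\[
\sum_x\mu_b(x)\sqrt{\phi(x)}\le\sqrt{2/b}\;\mu_b^T\psi_b\le2\sqrt{|A|}\,|\mu_b|_A .
\]
Use the $O(\log N)$ values $b=2^jN^{-2}<N$ with $j\ge0$. Since $G_A$ has nonnegative entries, $\sum_b|\mu_b|_A^2\le|\mu|_A^2$. By Cauchy--Schwarz these ranges contribute $O(|\mu|_A\sqrt{|A|\log N})$.

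The nodes with $\phi\le N^{-2}$ contribute at most $N^{-1}\sum_{x\notin A}\mu(x)$. This is at most $|\mu|_A$, by (\ref{E:CS}) applied to the indicator of $V\setminus A$. $\Box$

\subsection{Nested sets with a small excess}\label{S:chain}
Put $k_1=1$. Let $k_{i+1}$ be the least $k\le N/2$ with $F_k^*\le F_{k_i}^*/2$, as long as one exists. This gives budgets $k_1<\dots<k_J$ with $J=O(\log N)$. Let $O_i$ be an optimal set for the budget $k_i$, and let $g_i=F(O_i)$. If $K\le N/2$ and $i$ is the last index with $k_i\le K$, then
\begin{equation}\label{E:level}
g_i\le2F_K^* .
\end{equation}

\begin{proposition}\label{P:chain}
For every $\varepsilon\in(0,1]$ there are nonempty sets $Z_1\subseteq\dots\subseteq Z_J$ with
\[
|Z_l|\le(1+\varepsilon)k_l,\qquad F(Z_l)=O(\sqrt\kappa\,\varepsilon^{-1}\log^5N)\,g_l\qquad(1\le l\le J).
\]
\end{proposition}
\textbf{Proof:} Write $\Pi_i$ and $\phi_i$ for $\Pi_{O_i}$ and $\phi_{O_i}$. Put $\gamma_i=10\sqrt\kappa\,g_i$. Then $\gamma_{i+1}\le\gamma_i/2$, and $|w|_{O_i}^2\le\gamma_i$ by Lemma \ref{L:sym}. For $l\le i<J$ define
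\[
M_{l,i}=3c_0\sqrt{\gamma_lk_{i+1}\log N},\qquad\theta_{l,i}=\frac{4J^2M_{l,i}}{\varepsilon k_{i+1}} .
\]

\emph{The construction.} There are rounds $i=1,\dots,J-1$. For each $l\le J$ we follow mass distributions $\xi_i^l$, $l\le i\le J$. Each has an active part $\lambda_i^l$, supported in $O_i$, with $0\le\lambda_i^l\le\xi_i^l$. Initially $\xi_l^l=\lambda_l^l=\Pi_lw$. In round $i$, let $B_i$ be the set of $x\in O_i$ such that
\[
\lambda_i^l(x)\sqrt{\phi_{i+1}(x)}>\theta_{l,i}\quad\text{for some }l\le i .
\]
Each $x\in O_i\setminus B_i$ independently draws a successor in $O_{i+1}$ with distribution $\Pi_{i+1}e_x$. For every $l\le i$, the active mass at $x$ moves to this successor and remains active. The active mass on $B_i$ becomes inactive. Inactive mass never moves again. This defines $\xi_{i+1}^l$ and $\lambda_{i+1}^l$.

Starting from $x\in O_i$ in round $i$, follow successors until reaching a node of $B_j$ in round $j$, or until the rounds end. Call the last node the destination of $(x,i)$. For $i=J$ the destination is $x$. Let $Z_l$ be the set of destinations of all pairs $(x,i)$ with $i\le l$ and $x\in O_i$.

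These sets are nested, and $\xi_J^l$ is supported in $Z_l$. A sequence that starts before round $l$ either stops in some $B_i$ with $i<l$, or joins a sequence that starts in $O_l$. Hence
\begin{equation}\label{E:size}
|Z_l|\le k_l+\sum_{i<l}|B_i| .
\end{equation}

\emph{A first moment bound.} By induction on $i$, $\E[\lambda_i^l]\le\mu$ coordinatewise, where $\mu=\Pi_i\cdots\Pi_lw$. Repeated use of Lemma \ref{L:sweep} gives $\|\mu-w\|^2\le\gamma_l+\dots+\gamma_i\le2\gamma_l$. Therefore
\[
|\mu|_{O_{i+1}}\le|w|_{O_{i+1}}+\|\mu-w\|\le3\sqrt{\gamma_l},
\]
and Lemma \ref{L:spread} gives
\begin{equation}\label{E:first}
\E\Big[\sum_x\lambda_i^l(x)\sqrt{\phi_{i+1}(x)}\Big]\le M_{l,i}.
\end{equation}

\emph{The sizes.} By (\ref{E:first}) and the definition of $B_i$,
\[
\E|B_i|\le\sum_{l\le i}\frac{M_{l,i}}{\theta_{l,i}}\le\frac{\varepsilon k_{i+1}}{4J}.
\]
By Markov's inequality, $\sum_i|B_i|/k_{i+1}\le\varepsilon$ with probability at least $3/4$. On this event (\ref{E:size}) gives $|Z_l|\le(1+\varepsilon)k_l$ for every $l$.

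\emph{The values.} Condition on the rounds before $i$, which determine $B_i$. Let $\lambda$ be the restriction of $\lambda_i^l$ to $O_i\setminus B_i$. The conditional mean of $\xi_{i+1}^l$ is $\xi_i^l-\lambda+\Pi_{i+1}\lambda$. The successors are independent, so the expected squared distance from this mean is
\[
\sum_x\lambda(x)^2\phi_{i+1}(x)\le\theta_{l,i}\sum_x\lambda_i^l(x)\sqrt{\phi_{i+1}(x)} .
\]
Lemma \ref{L:sweep} and (\ref{E:first}) now give
\[
\E\|\xi_{i+1}^l-w\|^2\le\E\|\xi_i^l-w\|^2+\gamma_{i+1}+\theta_{l,i}M_{l,i}.
\]
We have $\|\xi_l^l-w\|^2\le\gamma_l$ and $\theta_{l,i}M_{l,i}=36c_0^2J^2\varepsilon^{-1}\gamma_l\log N$. Summing over $i$,
\[
\E\|\xi_J^l-w\|^2=O(J^3\varepsilon^{-1}\log N)\,\gamma_l .
\]
With probability at least $3/4$, none of the $J$ quantities $\|\xi_J^l-w\|^2$ exceeds $4J$ times its mean. On this event (\ref{E:witness}) gives the stated bound on every $F(Z_l)$. The two events occur together with positive probability. $\Box$

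\medskip\noindent\textbf{Proof of Theorem \ref{T:slack}:} List $Z_1$, then $Z_2\setminus Z_1$, and so on, and then the remaining nodes. If $i$ is the last index with $k_i\le K$, then $A_{\lfloor(1+\varepsilon)K\rfloor}$ contains $Z_i$. Apply (\ref{E:level}). $\Box$

\subsection{Removing the excess}
We consider three classes of graphs, each with $\kappa=O(1)$. Set $\beta=2/3$ for graphs of bounded maximum degree, $\beta=1$ for regular graphs, and $\beta=4/3$ for graphs with bounded $a$. Implied constants may depend on the degree bound in the first class and on $a$ in the third. They are absolute for regular graphs.

\begin{lemma}\label{L:delete}
Let $\mathcal G$ belong to one of these classes and let $1\le k\le N/2$. Suppose that $S\subseteq Z$ and $|S|\ge\max(2,k/J)$. Then some $z\in S$ satisfies
\[
F(Z\setminus\{z\})-F(Z)=\tO\big((N/k)^\beta\big)\,\frac{F_k^*}{k}.
\]
\end{lemma}
\textbf{Proof:} Put $m=|S|$ and $g=F_k^*$. Suppose that at least half of the nodes $z\in S$ satisfy $R(z,S\setminus\{z\})\le\rho$. The functions $q_z(x)=\PP_x(X_{T_Z}=z)$, $z\in Z$, sum to $1$. Thus fewer than $m/4$ nodes have $\one^Tq_z>4N/m$, and fewer than $m/4$ have $d^Tq_z>8|\Ed|/m$. By (\ref{E:gain}), some $z\in S$ has
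\begin{equation}\label{E:cheap}
F(Z\setminus\{z\})-F(Z)\le32N|\Ed|\rho/m^2 .
\end{equation}
It remains to find a suitable $\rho$.

\emph{Bounded degree or bounded $a$.} Let $O$ be optimal for the budget $k$, and let $s=\lceil(g/k)^{1/3}\rceil$. Since $g\ge k$, we have $s\le2(g/k)^{1/3}$. The Carne--Varopoulos inequality \cite{Carne,LP} states that
\[
\PP_x(X_t=y)\le2\sqrt{d(y)/d(x)}\,\exp\big(-\operatorname{dist}(x,y)^2/(2t)\big).
\]
Let $x$ be at distance at least $s$ from $O$, and put $\tau=s^2/(10\ln N)\le N^2$. Summing over $y\in O$ and $1\le t\le\tau$ gives $\PP_x(T_O\le\tau)\le2N^{-3/2}\le1/2$. So $\E_x[T_O]\ge\tau/2$. The number of such nodes $x$ is therefore at most $2g/\tau\le20ks\ln N$.

Let $u\ge s$ be an integer. Suppose that more than $m/2$ nodes $z\in S$ are at distance greater than $4u$ from $S\setminus\{z\}$. From each of them take the first $u$ nodes of a shortest path to $S\setminus\{z\}$. These paths are more than $2u$ apart. A node of $O$ is thus at distance less than $s$ from at most one path, and from at most $2s$ nodes on it. Counting the nodes of the paths gives
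\[
mu/2\le2ks+20ks\ln N .
\]
As $m\ge k/J$, this forces $u=O(s\log^2N)$. We may therefore take $\rho=\tO((g/k)^{1/3})$. Since $|\Ed|=O(N)$, the bound (\ref{E:cheap}) becomes
\[
\tO\big((N/k)^2(g/k)^{-2/3}\big)\,g/k .
\]
The inequality $g/k\ge N/(2k)$ gives $\beta=4/3$. If all degrees are at most $\Delta$, then (\ref{E:bottle}) with $U=V\setminus O$ gives $g/k\ge(N/k)^2/(4\Delta)$, and hence $\beta=2/3$.

\emph{Regular graphs of degree $\Delta$.} We claim that $\rho=36N/(\Delta m)$ works. First let $m\ge4N/\Delta$. Call a node outside $S$ private to $z$ if $z$ is its only neighbor in $S$. At most $2N/\Delta\le m/2$ nodes of $S$ have $\Delta/2$ or more private neighbors. Every other $z$ is joined to $S\setminus\{z\}$ by at least $\Delta/2$ edge-disjoint paths of length at most two. Its resistance to that set is at most $4/\Delta\le\rho$.

Now let $m<4N/\Delta$, and put $u=\lceil2N/(\Delta m)\rceil$, so that $6u\le\rho$. Consider the nodes $z\in S$ at distance greater than $6u$ from $S\setminus\{z\}$. Their balls of radius $3u$ are disjoint. Each ball contains $u$ disjoint closed neighborhoods, centered at every third node of a shortest path. So there are at most $N/(u\Delta)\le m/2$ such nodes, which proves the claim.

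The bound (\ref{E:cheap}) is now $\tO((N/k)^3)$. By (\ref{E:bottle}), $g/k\ge(N/k)^2/4$, which gives $\beta=1$. $\Box$

\begin{theorem}\label{T:upper}
The price of nesting satisfies
\[
\Lambda(\mathcal G)=
\begin{cases}
\tO(N^{1/4})&\text{for graphs of bounded maximum degree,}\\
\tO(N^{1/3})&\text{for regular graphs of any degree,}\\
\tO(N^{2/5})&\text{for graphs with bounded $a$, such as trees and planar graphs.}
\end{cases}
\]
None of the three exponents can be lowered.
\end{theorem}
\textbf{Proof:} The last statement is Theorem \ref{T:lower}(i). For the upper bounds we may assume that $N$ is large. The three exponents are $\alpha=\beta/(2+\beta)$. Apply Proposition \ref{P:chain} with $\varepsilon=N^{-\alpha}$, so that $F(Z_l)=\tO(N^\alpha)g_l$. Put $Z_0=\emptyset$.

For $l=1,\dots,J$ in turn, repeat the following step while $|Z_l|>k_l$. The step is needed at most $\varepsilon k_l$ times, and so only if $k_l\ge1/\varepsilon$. Some difference $S=Z_i\setminus Z_{i-1}$ with $i\le l$ has at least $k_l/J\ge2$ nodes. Choose $z\in S$ by Lemma \ref{L:delete}, with $Z=Z_i$ and $k=k_l$. Delete $z$ from $Z_i,\dots,Z_l$.

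The sets $Z_1,\dots,Z_J$ remain nested and nonempty, and none of them grows. By supermodularity, no value $F(Z_j)$ increases by more than $F(Z_i)$ does. All the steps for a given $l$ together increase $F(Z_j)$, $j\le l$, by at most
\[
\varepsilon k_l\cdot\tO\big((N/k_l)^\beta\big)\frac{g_l}{k_l}\le\tO\big(\varepsilon(\varepsilon N)^\beta\big)g_l=\tO(N^\alpha)g_l .
\]
They do not change $Z_j$ for $j>l$. Since $\sum_{l\ge j}g_l\le2g_j$, we end with $|Z_j|\le k_j$ and $F(Z_j)=\tO(N^\alpha)g_j$ for every $j$.

List these sets in order and add arbitrary nodes until there are $n=\lfloor N/2\rfloor$. By (\ref{E:level}), $F(A_K)=\tO(N^\alpha)F_K^*$ for all $K\le n$.

Order the remaining nodes greedily. By supermodularity, $F(A_K)$ is convex in $K$ for $n\le K\le N$, and $F(A_N)=0$. Also $F_n^*\le2(N-n)$. To see this, extend the smaller side of a maximum cut to a set of $n$ nodes. From outside this set the walk enters it at each step with probability at least $1/2$; this is a case of the dominating set bound in \cite{Hunt}. For $n<K<N$ it follows that
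\[
F(A_K)\le\frac{N-K}{N-n}F(A_n)=\tO(N^\alpha)(N-K)\le\tO(N^\alpha)F_K^* .\qquad\Box
\]

\section{Conclusion}
We examined the hypothesis that good sets of stubborn nodes can be grown from smaller good sets, measuring quality by the sum of hitting times of the uniform walk. In the worst case, a single ordering loses a factor $N^{1/4}$ on graphs of bounded degree, $N^{1/3}$ on regular graphs, and $N^{2/5}$ on trees and planar graphs, up to logarithms. The lower bounds also apply to every extension of the starter sets of \cite{Hunt} at a fixed rank threshold. On our examples, a method that begins with those sets can avoid the loss only by discarding its starter or by exceeding the budget. Theorem \ref{T:slack} quantifies what a small excess achieves.

Two questions remain. For unrestricted graphs we proved a lower bound of order $N^{13/25}$ but no matching upper bound. Also, the construction of section \ref{S:chain} takes optimal sets as its input, and we have not shown that an equally good ordering can be found in polynomial time.

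\end{document}
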